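\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,parskip}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\LCB}{\operatorname{LCB}}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\begin{center}
{\LARGE\bfseries A Counting Proof of the Regret Bound for\\[0.3em]
Data Driven Block Replacement}\\[1em]
Claude. Autonomous unpublished manuscript
\end{center}

\subsection*{Abstract.}
Ganesaraman and Kulkarni proposed Hoeffding and Bernstein
lower-confidence-bound algorithms for learning the best block replacement
interval $k^*$ among $K$ candidates. Their main result is that, when each cycle
is also used to evaluate all shorter intervals, intervals below $k^*$ are chosen
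$O(1)$ times in expectation, so that the regret over $T$ cycles is
$O((K-k^*)\log T)+O(1)$. We give one short proof for both algorithms, with
explicit constants. A union bound shows that the number $B$ of epochs with a
misleading confidence interval has finite mean. A deterministic count then shows
that intervals below $k^*$ are chosen at most $3B$ times, plus a constant. This
also closes a gap in the original proofs, whose bound on these choices grows
with $T$. Separately, we derive their threshold theorem for age-dependent
replacement from a one-period coupling.

\textbf{Keywords.} Block replacement; Multi-armed bandits; Side observations;
Bounded regret.

\section{Introduction}

An operator who maintains a fleet of identical machines replaces each one when
it fails, and renews the whole fleet every $k$ periods. Frequent renewals discard
working machines, while rare renewals allow expensive failures. If the lifetime
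distribution is unknown, the best interval $k^*\in\{1,\dots,K\}$ has to be found
by trial. These trials have a useful feature: the failure record of a cycle of
length $k$ also shows what every shorter cycle would have cost.

\citet{GK} use this feature in two lower-confidence-bound (LCB) algorithms. Their
main result (Theorems 4.3 and 4.4 there) says that only the intervals above $k^*$
contribute to the logarithmic term of the regret. The reason is that choosing
$k^*$ supplies free samples of the shorter intervals. The difficulty is that the
converse fails. Choosing a shorter interval supplies no sample of $k^*$, so one
must show that $k^*$ is chosen often enough and early enough.

\textbf{(i) The regret bound.} We prove this result for both algorithms, with
their tuning constants unchanged (Theorem~\ref{thm:main}). Call an epoch
\emph{bad} if some confidence interval misses its mean by more than a fixed
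margin, and let $B$ be the total number of bad epochs. A union bound gives
$\E[B]<\infty$. At any other epoch $t$, a suboptimal interval can be chosen only
if it has $O(\log t)$ samples. If that interval is below $k^*$, then $k^*$ itself
has been chosen only $O(\log t)$ times. Adding up all the choices made so far
gives
\[
t\le B+O(K\log t),\qquad\text{and hence}\qquad t\le 2B+O(1).
\]
Since this bound is linear in $B$, taking expectations finishes the proof.

\textbf{(ii) The age-dependent benchmark.} The other long proof in \citet{GK}
concerns a Markov decision process (MDP) in which all machine ages are observed.
It establishes a threshold structure by a simultaneous induction on two
properties of the value iterates, followed by a passage to the limit. We obtain
the same conclusions directly from the optimality equation
(Theorem~\ref{thm:mdp}). This argument and the regret proof are independent.

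Section~\ref{sec:lit} discusses earlier work. Section~\ref{sec:model} sets up the
model and the benchmark, Section~\ref{sec:alg} states the algorithms and the main
theorem, and Section~\ref{sec:conc} concludes. The two proofs are in the
appendix.

\section{Literature Review}\label{sec:lit}

Four lines of work bear on our arguments.

\paragraph*{Data-driven block replacement.}
The model, the algorithms and the qualitative statements of both theorems are
due to \citet{GK}. Their Appendices B and C treat the two algorithms separately,
with additional events to control the sample variances in the Bernstein case.
Each bounds the expected number of pulls of an arm $k<k^*$ by critical sample
sizes proportional to $\log(KT^2)$, and then treats this bound as $O(1)$. As
written, the bound is of order $\log T$. The arguments also charge at most one
critical sample size for the pulls of $k$ made while $k^*$ is undersampled,
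although these pulls add no samples of $k^*$. Step 3 of our proof settles both
points.

\paragraph*{Confidence bounds and side observations.}
The two indices come from \citet{Auer} and \citet{AMS}, and our Step 2 is the
usual index comparison of \citet{Auer}. Allowing a fixed margin of error to make
failure probabilities summable is also standard; see \citet[Chapter 8]{LS}. The
Hoeffding algorithm with side observations is the UCB-N rule of \citet{Caron}.
\citet{Zhao} study nested feedback and analyze an elimination algorithm whose
logarithmic term omits the arms revealed by the best arm.

\paragraph*{Bounded regret.}
The closest earlier argument is that of \citet{LM} for structured bandits. We
take from it the idea that logarithmic exploration leaves linearly many pulls for
the best arm, which then rules out other arms. \citet{Gupta} prove a result of
the same kind for correlated arms. For linear contextual bandits, \citet{Hao} and
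\citet{Papini} use this idea to show that regret stops accumulating; the latter
solve an inequality in $t$ on an event of high probability. These papers concern
other algorithms. The proof of \citet{LM} sums the failure probabilities to get a
tail bound for each pull count, deduces a tail bound for the best arm, and sums
over time again. We instead keep the random number of failures inside the
inequality in $t$. This removes the tail bounds and the second summation.

\paragraph*{Age-dependent group replacement.}
\citet{DR} compare group replacement rules based on component ages with block
replacement. For average-cost MDPs we refer to \citet{Puterman}. Coupling by
common uniform variables, and obtaining a contraction from the chance that the
two copies meet, are standard techniques. The inequality to which we apply them
combines the monotonicity and Lipschitz properties in Appendix A of \citet{GK}.

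\section{Model Specification}\label{sec:model}

\subsection{Model Description}

There are $N$ machines, with independent and identically distributed (iid)
positive integer lifetimes. A failed machine is replaced at once at cost $c_f$.
Renewing the fleet costs $c_b$, and as in \citet{GK} we assume $0<c_b<b$, where
$b:=Nc_f$. The allowed intervals, or \emph{arms}, are $[K]=\{1,\dots,K\}$, with
$K\ge2$.

Every cycle starts with new machines. Let $Y_t(k)$ be the number of failures that
cycle $t$ would have in its first $k$ periods, and let
\[
\gamma_t(k)=\frac{c_b+c_fY_t(k)}{k},\qquad c(k)=\E[\gamma_t(k)].
\]
The vectors $(\gamma_t(k))_{k\in[K]}$ are iid over $t$. Since
$0\le Y_t(k)\le Nk$, the variable $\gamma_t(k)$ lies in the interval
$[c_b/k,\,c_b/k+b]$ of length $b$. The minimizer $k^*$ of $c$ is assumed to be
unique. Put $\Delta_k=c(k)-c(k^*)$ and $\Delta=\min_{k\ne k^*}\Delta_k$. Because
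$0<c(k)<2b$,
\begin{equation}\label{eq:gaps}
0<\Delta\le\Delta_k<2b\qquad(k\ne k^*).
\end{equation}

\subsection{Regret Framework for Online Learning}

At epoch $t$ the operator uses past observations to choose the length $k_t$ of
cycle $t$; we say that arm $k_t$ is \emph{pulled}. If $n_k(T)$ counts the pulls
of arm $k$ in the first $T$ epochs, the regret is
\[
\Reg(T)=\sum_{t=1}^T\E[\Delta_{k_t}]=\sum_{k\ne k^*}\Delta_k\,\E[n_k(T)].
\]

\subsection{Age-vector MDP Formulation}\label{sec:mdp}

In the benchmark problem the lifetime distribution is known, and the state is the
vector of ages $s\in\{0,\dots,K\}^N$. Let $h$ be the hazard function. Following
\citet{GK}, assume $h(1)>0$ and set $h(K+1)=1$. A block replacement costs $c_b$
and leads to state $\mathbf 0$. If the operator continues instead, the machines
fail independently, machine $j$ with probability $h(s^j+1)$. Each failed machine
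costs $c_f$ and returns to age $0$, and the others age by one period.

Let $Y$ be the number of failures and $S$ the next state when the operator
continues. The average-cost optimality equation is
\begin{equation}\label{eq:bellman}
g+w(s)=\min\{Q(s),\,c_b+w(\mathbf 0)\},\qquad Q(s):=\E_s[c_fY+w(S)].
\end{equation}
It has a solution because the MDP is finite and unichain
\citep[Section 8.4]{Puterman}. As in the original proof, $\pi^*$ denotes the
optimal policy that replaces, written $\pi^*(s)=1$, exactly when
$Q(s)\ge c_b+w(\mathbf 0)$. We write $s\preceq s'$ for the componentwise order.

\begin{theorem}[\textit{Theorem 3.4 of Ganesaraman and Kulkarni}]\label{thm:mdp}
If $h$ is non-decreasing, every solution of \eqref{eq:bellman} has the following
properties.
\begin{enumerate}[label=(\alph*)]
\item If $s\preceq s'$, then $w(s)\le w(s')$.
\item If $s\preceq s'$ and $\pi^*(s)=1$, then $\pi^*(s')=1$.
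\item Both $w$ and $\pi^*$ are unchanged when the machines are permuted.
\item For each machine $i$, we have
$\pi^*(s)=\mathbf 1\{s^i\ge\tau_i(s_{-i})\}$, where the threshold
$\tau_i(s_{-i})\in\{0,\dots,K,\infty\}$ is non-increasing in the other ages
$s_{-i}$.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:mdp} contains the proof.

\section{Data-Driven Algorithms}\label{sec:alg}

\subsection{Samples and Confidence Bounds}

In cycle $t$ the operator records $\gamma_t(k)$ for every $k\le k_t$. After $t$
cycles, arm $k$ therefore has
\[
m_k(t)=\sum_{j\ge k}n_j(t)
\]
samples. Let $X_{k,1},X_{k,2},\dots$ be its successive samples. If there are only
finitely many, complete the sequence with independent copies of $\gamma_1(k)$.

For each $k$, this sequence is iid with the law of $\gamma_1(k)$. Indeed,
consider the event that the first $i-1$ samples have prescribed values and the
$i$th is taken in cycle $t$. It is determined before that cycle starts, so it is
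independent of $\gamma_t(k)$. Now sum over $t$, using the independent copy when
there is no such cycle. No independence between different arms is needed below.

Let
\[
\bar X_{k,m}=\frac1m\sum_{i=1}^mX_{k,i},\qquad
V_{k,m}=\frac1m\sum_{i=1}^m(X_{k,i}-\bar X_{k,m})^2.
\]
We use two published inequalities for an iid sample of \emph{fixed} size $m$ with
values in an interval of length $b$. For every $x>0$,
\begin{align}
\P\bigl(|\bar X_{k,m}-c(k)|>x\bigr)&\le 2e^{-2mx^2/b^2},\label{eq:hoeff}\\
\P\Bigl(|\bar X_{k,m}-c(k)|>\sqrt{2V_{k,m}\,x/m}+3bx/m\Bigr)&\le 3e^{-x}.
\label{eq:bern}
\end{align}
The first is due to \citet{Hoeffding}. The second is the empirical Bernstein
inequality \citep[Theorem 1]{AMS}. The two algorithms are built from these
inequalities, and the regret proof cites nothing else.

\subsection{Correlated Arms}

The algorithms differ only in their confidence radius $\rho_k(m,t)$.

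\paragraph{Hoeffding-based.} The radius is $\rho_k(m,t)=b\sqrt{2\log t/m}$.

\paragraph{Bernstein-based.} For $m=1$ the radius is the Hoeffding one. For
$m\ge2$ it is
\[
\rho_k(m,t)=\sqrt{\frac{2.4\,\widehat\sigma^2_{k,m}\log t}{m}}
+\frac{3.6\,b\log t}{m},\qquad
\widehat\sigma^2_{k,m}=\frac{m}{m-1}V_{k,m}.
\]

At epoch $t$, if some arm has no sample, one such arm is pulled. Otherwise $k_t$
is any minimizer of
\[
\LCB_k(t)=\bar X_{k,m}-\rho_k(m,t),\qquad m=m_k(t-1).
\]
These rules include Algorithms 5 and 6 of \citet{GK}. Since $V_{k,m}\le b^2/4$,
we have $\widehat\sigma^2_{k,m}\le b^2/2$, so both radii satisfy
\begin{equation}\label{eq:radius}
\rho_k(m,t)\le b\sqrt{\frac{2\log t}{m}}+\frac{3.6\,b\log t}{m}.
\end{equation}

Define the following constants, which do not depend on $T$:
\[
A_k=\frac{100b^2}{\Delta_k^2}\quad(k\ne k^*),\qquad
H=\frac{100Kb^2}{\Delta^2},\qquad C=96H+2H\log(2H).
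\]

\begin{theorem}[\textit{Regret with correlated arms}]\label{thm:main}
For either algorithm and every $T\ge1$,
\begin{enumerate}[label=(\roman*)]
\item $\E[n_k(T)]\le A_k\log T+1+32H$ for each $k\ne k^*$;
\item $\displaystyle\sum_{k<k^*}\E[n_k(T)]\le C$;
\item $\displaystyle\Reg(T)\le\sum_{k>k^*}\frac{100b^2\log T}{\Delta_k}+2b(K+C)$.
\end{enumerate}
In particular, $\Reg(T)=O((K-k^*)\log T)$ if $k^*<K$, and the regret is bounded
if $k^*=K$.
\end{theorem}

Appendix~\ref{app:main} contains the proof. The theorem gives Theorems 4.3 and
4.4 of \citet{GK}, together with their claim of $O(1)$ pulls below $k^*$.

\begin{remark}
The proof of (i) uses only that pulling an arm yields a sample of that arm. It
therefore applies with $m_k=n_k$, and gives the $O((K-1)\log T)$ bounds for
independent arms (Theorems 4.1 and 4.2 there). The proof of (ii) uses only the
further fact that $m_k\ge n_{k^*}$ for $k<k^*$. Under any fixed pattern of side
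observations, it thus bounds the pulls of all suboptimal arms that the best arm
reveals.
\end{remark}

\section{Conclusion}\label{sec:conc}

The saving from nested observations follows from one union bound and a count of
epochs. The union bound concerns only iid sequences, and the count holds on each
sample path. Because the count is linear in the number of bad epochs, their
probabilities need only be summable. This is why a single argument covers the
Hoeffding radius, whose error probability is of order $t^{-4}$, and the Bernstein
radius, for which it is of order $t^{-1.2}$.

\appendix
\section*{Appendix: Proofs of Theorems}

\section{Proof of Theorem~\ref{thm:mdp}}\label{app:mdp}

Fix a permutation $\sigma$ of the coordinates, and define
\[
d(s,s')=\#\{j:s^j>s'^j\},\qquad e(s,s')=w(s)-w(\sigma s')-c_f\,d(s,s').
\]
Let $D$ be the maximum of $e$. Then $D\ge e(\mathbf 0,\mathbf 0)=0$, and we claim
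that $D=0$.

Continue for one period from both $s$ and $s'$, using the same independent
uniform variables $U_1,\dots,U_N$: machine $j$, at age $a$, fails when
$U_j\le h(a+1)$. Let $Y,Y'$ be the numbers of failures and $S,S'$ the next
states. Then
\[
Y-Y'+d(S,S')\le d(s,s').
\]
To check this, consider machine $j$. If it fails in neither copy, it contributes
equally to both sides. If it fails in both, or only in the second, it contributes
$0$ to the left side. If it fails only in the first, then $s^j>s'^j$ because $h$
is non-decreasing, and it contributes $1$ to each side.

With probability at least $p=h(1)^N>0$, all machines fail in both copies, and
then $e(S,S')=0$. Since the machines are identical,
$Q(\sigma s')=\E[c_fY'+w(\sigma S')]$. Hence
\begin{equation}\label{eq:Q}
Q(s)-Q(\sigma s')=\E\bigl[c_f\bigl(Y-Y'+d(S,S')\bigr)+e(S,S')\bigr]
\le c_f\,d(s,s')+(1-p)D.
\end{equation}
The right side is non-negative, and the second term of the minimum in
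\eqref{eq:bellman} does not depend on the state. So $w(s)-w(\sigma s')$ obeys the
same bound. This gives $D\le(1-p)D$, and thus $D=0$.

If $s\preceq s'$, then $d(s,s')=0$, so $w(s)\le w(\sigma s')$ and, by
\eqref{eq:Q}, $Q(s)\le Q(\sigma s')$. Taking $\sigma$ to be the identity gives
(a) and (b). Taking $s'=s$, and using both $\sigma$ and $\sigma^{-1}$, gives (c).
By (b), the set of ages $s^i$ with $\pi^*(s^i,s_{-i})=1$ is closed upward and
grows with $s_{-i}$. Its least element, or $\infty$ if it is empty, is the
threshold in (d). \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Call epoch $t$ \emph{good} if
\begin{equation}\label{eq:good}
|\bar X_{k,m}-c(k)|\le\rho_k(m,t)+\Delta/4
\qquad\text{for all }k\in[K]\text{ and }m\ge1,
\end{equation}
and \emph{bad} otherwise. Let $B$ be the number of bad epochs among all $t\ge1$.

\medskip
\emph{Step 1: $\E[B]\le32H$.}
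Fix $k$, $m$ and $t$. If the inequality in \eqref{eq:good} fails, the deviation
exceeds both $\rho_k(m,t)$ and $\Delta/4$. The first event has probability at
most $3t^{-1.2}$. This is trivial for $t=1$. Otherwise it follows from
\eqref{eq:hoeff} for the Hoeffding radius, and from \eqref{eq:bern} with
$x=1.2\log t$ for the Bernstein radius, since
$\widehat\sigma^2_{k,m}\ge V_{k,m}$. The second event has probability at most
$2e^{-m\Delta^2/(8b^2)}$, by \eqref{eq:hoeff}. Using
$\min(u,v)\le u^{11/12}v^{1/12}$ and summing over $k$, $t$ and $m$, we get
\[
\E[B]\le 3K\sum_{t\ge1}t^{-1.1}\sum_{m\ge1}e^{-m\Delta^2/(96b^2)}
\le 3K\cdot11\cdot\frac{96b^2}{\Delta^2}\le32H.
\]
The next two steps hold on every sample path with $B<\infty$.

\medskip
\emph{Step 2: If $t$ is good and $k_t=k\ne k^*$, then $m_k(t-1)\le A_k\log t$.}
Suppose instead that $m:=m_k(t-1)>A_k\log t$. Then $m\ge1$, so $k$ was chosen by
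minimizing the LCB. By \eqref{eq:radius} and \eqref{eq:gaps},
\[
\rho_k(m,t)\le\frac{\sqrt2}{10}\Delta_k+0.036\,\frac{\Delta_k^2}{b}
<\frac{\Delta_k}{4}.
\]
Applying \eqref{eq:good} to $k$ and to $k^*$ gives the contradiction
\[
\LCB_k(t)\ge c(k)-2\rho_k(m,t)-\frac\Delta4
>c(k^*)+\frac\Delta4\ge\LCB_{k^*}(t).
\]
Every pull of $k$ increases $m_k$ by one. Therefore, for all $k\ne k^*$ and
$T\ge1$,
\begin{equation}\label{eq:count}
\#\{t\le T:\ t\text{ is good and }k_t=k\}\le1+A_k\log T.
\end{equation}

\medskip
\emph{Step 3: If $t$ is good and $k_t=k<k^*$, then $t\le2B+2H\log(2H)$.}
Every pull of $k^*$ gives a sample of $k$, so Step 2 yields
\[
n_{k^*}(t)=n_{k^*}(t-1)\le m_k(t-1)\le A_k\log t.
\]
Each of the first $t$ epochs is bad, or is a pull of $k^*$, or is a good pull of
a suboptimal arm. By \eqref{eq:count} and $A_j\le H/K$,
\[
t\le B+A_k\log t+\sum_{j\ne k^*}(1+A_j\log t)\le B+K+H\log t.
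\]
The inequality $\log x\le x-1$ at $x=t/(2H)$ reads
$H\log t\le t/2+H\log(2H)-H$. Since $K\le H$ by \eqref{eq:gaps}, the claim
follows.

\medskip
\emph{Taking expectations.}
By \eqref{eq:count}, $n_k(T)\le B+1+A_k\log T$, and Step 1 gives (i). By Step 3,
the epochs that are bad or have $k_t<k^*$ number at most $3B+2H\log(2H)$, whose
mean is at most $C$. This gives (ii). Each of these epochs adds less than $2b$ to
the regret. All remaining regret comes from good pulls of arms $k>k^*$, and by
\eqref{eq:count} it is at most $\sum_{k>k^*}\Delta_k(1+A_k\log T)$. This gives
(iii). \hfill$\blacksquare$

\begin{thebibliography}{99}

\bibitem[Audibert et~al.(2009)]{AMS}
Audibert J-Y, Munos R, Szepesv\'ari C (2009) Exploration--exploitation tradeoff
using variance estimates in multi-armed bandits. \emph{Theoretical Computer
Science} 410(19):1876--1902.

\bibitem[Auer et~al.(2002)]{Auer}
Auer P, Cesa-Bianchi N, Fischer P (2002) Finite-time analysis of the multiarmed
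bandit problem. \emph{Machine Learning} 47:235--256.

\bibitem[Caron et~al.(2012)]{Caron}
Caron S, Kveton B, Lelarge M, Bhagat S (2012) Leveraging side observations in
stochastic bandits. \emph{Proc.\ UAI}. arXiv:1210.4839.

\bibitem[Dekker and Roelvink(1995)]{DR}
Dekker R, Roelvink IFK (1995) Marginal cost criteria for preventive replacement
of a group of components. \emph{European Journal of Operational Research}
84:467--480.

\bibitem[Ganesaraman and Kulkarni(2026)]{GK}
Ganesaraman A, Kulkarni V (2026) Data driven block replacement scheduling.
arXiv:2607.15229.

\bibitem[Gupta et~al.(2019)]{Gupta}
Gupta S, Chaudhari S, Joshi G, Ya\u{g}an O (2019) Multi-armed bandits with
correlated arms. arXiv:1911.03959.

\bibitem[Hao et~al.(2020)]{Hao}
Hao B, Lattimore T, Szepesv\'ari C (2020) Adaptive exploration in linear
contextual bandit. \emph{Proc.\ AISTATS}.

\bibitem[Hoeffding(1963)]{Hoeffding}
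Hoeffding W (1963) Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association} 58:13--30.

\bibitem[Lattimore and Munos(2014)]{LM}
Lattimore T, Munos R (2014) Bounded regret for finite-armed structured bandits.
\emph{Advances in Neural Information Processing Systems} 27. arXiv:1411.2919.

\bibitem[Lattimore and Szepesv\'ari(2020)]{LS}
Lattimore T, Szepesv\'ari C (2020) \emph{Bandit Algorithms}. Cambridge University
Press.

\bibitem[Papini et~al.(2021)]{Papini}
Papini M, Tirinzoni A, Restelli M, Lazaric A, Pirotta M (2021) Leveraging good
representations in linear contextual bandits. \emph{Proc.\ ICML}.
arXiv:2104.03781.

\bibitem[Puterman(1994)]{Puterman}
Puterman ML (1994) \emph{Markov Decision Processes: Discrete Stochastic Dynamic
Programming}. Wiley.

\bibitem[Zhao and Chen(2019)]{Zhao}
Zhao H, Chen W (2019) Stochastic one-sided full-information bandit.
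arXiv:1906.08656.

\end{thebibliography}

\end{document}
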